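# Reduced Filters of Arbitrary Order and the Exact Error of the Averaged Filter for Multiple Timescale Systems with Correlated Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the filter of a fully coupled slow–fast diffusion whose observation noise is correlated with the noise of the slow component. Beeson, Namachchivaya and Perkowski showed that the averaged filter approximates its slow marginal to order $\epsilon$, where $\epsilon^2$ is the fast timescale. Under their hypotheses we construct a reduced filter with error $O(\epsilon^2)$. More generally, we reach $O(\epsilon^N)$ on finite time intervals and for smooth test functions. For this we assume uniformly elliptic and recurrent fast dynamics, an initial law with all moments, and bounded coefficients with $3N+2$ bounded derivatives in the slow variable and three in the fast one. The new filters solve Zakai equations with memory terms on the slow state space. We also prove a mixed Gaussian limit theorem for the error of the averaged filter, which gives the exact constant in the rate $\epsilon$.

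## 1 Introduction

This paper constructs lower dimensional approximations, of any prescribed order, to the filter of the system
$$
\begin{aligned}
dX^\epsilon_t&=b(X^\epsilon_t,Z^\epsilon_t)\,dt+\sigma(X^\epsilon_t,Z^\epsilon_t)\,dW_t,\\
dZ^\epsilon_t&=\epsilon^{-2}f(X^\epsilon_t,Z^\epsilon_t)\,dt+\epsilon^{-1}g(X^\epsilon_t,Z^\epsilon_t)\,dV_t,\\
dY^\epsilon_t&=h(X^\epsilon_t,Z^\epsilon_t)\,dt+\alpha\,dW_t+\gamma\,dU_t,\qquad Y^\epsilon_0=0 .
\end{aligned}\tag{1.1}
$$
Here $W,V,U$ are independent Brownian motions under a measure $\mathbb Q$, and $\epsilon\in(0,1]$. The slow process $X^\epsilon\in\mathbb R^m$ and the fast process $Z^\epsilon\in\mathbb R^n$ are hidden, and $Y^\epsilon\in\mathbb R^d$ is observed. The object of interest is $\pi^{\epsilon,x}_t$, the conditional law of $X^\epsilon_t$ given the observations up to time $t$.

Computing $\pi^{\epsilon,x}$ exactly means solving a stiff stochastic partial differential equation (SPDE) on $\mathbb R^{m+n}$. In applications such as coupled ocean–atmosphere models, $n$ is large. One therefore averages the coefficients over the invariant law of the fast motion and solves an SPDE on $\mathbb R^m$, which gives the averaged filter $\pi^0$. We ask exactly how large the resulting error is, and whether it can be made smaller while working on $\mathbb R^m$.

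Convergence to a reduced filter was proved in various settings by Bensoussan and Blankenship [BB86], Kushner [Kus90] and Ichihara [Ich04]. Beeson, Namachchivaya and Perkowski [BNP22] allow correlated noise and an intermediate timescale. Zhang and Zhou [ZZ26] treat volatility models observed through block measurements.

For (1.1) with $\alpha=0$, the rate $\epsilon$ is due to Imkeller, Namachchivaya, Perkowski and Yeong [INPY13]. The work closest to ours is [BNP20], where Beeson, Namachchivaya and Perkowski extend that rate to $\alpha\neq0$. They prove
$$\mathbb E_{\mathbb Q}|\pi^{\epsilon,x}_T(\varphi)-\pi^0_T(\varphi)|^p\le C\epsilon^p\|\varphi\|^p_{C^4_b}$$
for coefficients with eight derivatives in $x$ (seven for $b$) and four in $z$.

Terms beyond the averaged filter have been studied in special models. Berry and Harlim [BH14] obtain higher order reduced filters for linear Gaussian systems. Papanicolaou and Spiliopoulos [PS14] prove a central limit theorem for the log-likelihood when the hidden signal is purely fast and its generator has an orthonormal eigenbasis. Howison, Reisinger, Sircar and Wang [HRSW24] construct successive approximations to a Zakai equation with fast volatility, and check the weak orders of the first two numerically. We know of no earlier higher order error bound, or limit law for the error, for the general system (1.1).

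**Theorem (Main Result).** *Let $N\ge1$ and assume the ellipticity, recurrence, moment and smoothness conditions $(A_N)$ of Section 2. There is a filter $\pi^{[N]}$, obtained from $N$ linear SPDEs on $\mathbb R^m$ with memory terms, such that for all $p\ge1$, $T>0$ and $\delta\in(0,1)$,*
$$\sup_{t\le T}\mathbb E_{\mathbb Q}\big|\pi^{\epsilon,x}_t(\varphi)-\pi^{[N]}_t(\varphi)\big|^p\le C\epsilon^{Np}\|\varphi\|^p_{C_b^{3N+\delta}} .$$
*The hypotheses of [BNP20] imply $(A_2)$, and $\pi^{[1]}=\pi^0$. Under $(A_1)$, for $t>0$ and $\varphi\in C_b^{3+\delta}$, the variable $\epsilon^{-1}(\pi^{\epsilon,x}_t(\varphi)-\pi^0_t(\varphi))$ converges in law, with all moments, to an explicit mixture of centered Gaussians.*

We eliminate the fast variable by the projection method of Nakajima and Zwanzig [Nak58, Zwa60]. The error then solves the averaged Zakai equation with a small forcing. When $\alpha\ne0$, the noise term of that equation differentiates the test function, so a direct Grönwall argument does not close. We instead pair the forcing with the dual process of the averaged filter, and control the pairing by the sewing lemma.

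Section 2 defines the filters and states the results in full. Section 3 treats the dual process, and Section 4 uses it to represent solutions of forced Zakai equations. Section 5 contains preliminary estimates, and Section 6 proves the theorems.

## 2 Problem Statement

The initial value $(X^\epsilon_0,Z^\epsilon_0)$ is independent of $(W,V,U)$, and its law $\nu$ does not depend on $\epsilon$. We assume that $\alpha\alpha^*+\gamma\gamma^*$ is invertible. After a linear change of the observation it equals $I$, and then $\alpha^*\alpha\preceq I$. With $a=\sigma\sigma^*$, put
$$\mathcal G_S=b\cdot\nabla_x+\tfrac12a:\nabla_x^2,\qquad \mathcal G_F=f\cdot\nabla_z+\tfrac12gg^*:\nabla_z^2,\qquad M_j\phi=h_j\phi+(\alpha\sigma^*\nabla_x\phi)_j .$$
Repeated indices $i,j$ are summed over $1,\dots,d$. The class $C_b^{k,l}$ consists of functions whose mixed derivatives, of order at most $k$ in $x$ and $l$ in $z$, are continuous and bounded.

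**Assumption $(A_N)$.**

1. There are $c,c'>0$ with $\sup_x f(x,z)\cdot z\le-c|z|^{c'}$ for all large $|z|$.
2. The matrix $gg^*$ is uniformly positive definite.
3. The law $\nu$ has moments of all orders.
4. $f,g,\sigma,h\in C_b^{3N+2,3}$ and $b\in C_b^{3N+1,3}$.

Throughout, $T$ is fixed and $(A_N)$ holds for some $N\geq1$.

### 2.1 The Zakai Equation and the Averaged Filter

By Girsanov's theorem, $Y^\epsilon$ is a Brownian motion under an equivalent measure. Every filter below is a functional of the observation path. We therefore realize all of them on one Wiener space, with coordinate process $Y$, measure $\mathbb P$ and expectation $\mathbb E$. Let $\mathcal Y_{s,t}$ be the completed $\sigma$-algebra of the increments of $Y$ in $[s,t]$, and let $\mathcal Y_t=\mathcal Y_{0,t}$.

The unnormalized filter of $(X^\epsilon,Z^\epsilon)$ satisfies the Zakai equation [BC09, Chapter 3]
$$\rho^\epsilon_t(\phi_t)=\nu(\phi_0)+\int_0^t\rho^\epsilon_s\big((\partial_s+\epsilon^{-2}\mathcal G_F+\mathcal G_S)\phi_s\big)ds+\int_0^t\rho^\epsilon_s(M_j\phi_s)\,dY^j_s .\tag{2.1}$$
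Since the signal has all moments, (2.1) holds for $C^{1,2}$ test functions that grow polynomially together with their derivatives. We have $\pi^{\epsilon,x}_t=\rho^{\epsilon,x}_t/\rho^\epsilon_t(1)$, where $\rho^{\epsilon,x}$ is the $x$-marginal. The law of $Y^\epsilon$ under $\mathbb Q$ is $\rho^\epsilon_T(1)\,\mathbb P$.

Let $T^x_\tau$ be the semigroup of $\mathcal G_F$ with $x$ frozen, and $\mu_x$ its invariant law. Define
$$P\phi(x)=\int\phi(x,z)\,\mu_x(dz),\qquad S_\tau\phi(x,z)=T^x_\tau\phi(x,\cdot)(z)-P\phi(x).$$
We call a function *slow* if it depends on $x$ only. On slow functions put $\bar{\mathcal G}=P\mathcal G_S$ and $\bar M_j=PM_j$. These operators have the averaged coefficients $\bar b=Pb$, $\bar a=Pa$, $\bar\sigma=P\sigma$, $\bar h=Ph$. Lemma 5.1, whose proof is independent of Sections 3 and 4, shows that
$$\bar b\in W^{3N+1,\infty},\qquad \bar a,\bar\sigma,\bar h\in W^{3N+2,\infty}.\tag{2.2}$$

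By Jensen's inequality $\bar a\succeq\bar\sigma\bar\sigma^*$. With a further independent Brownian motion $\widehat W$, consider the averaged model
$$d\bar X=\bar b\,dt+\bar\sigma\,dW+(\bar a-\bar\sigma\bar\sigma^*)^{1/2}d\widehat W,\qquad d\bar Y=\bar h(\bar X)\,dt+\alpha\,dW+\gamma\,dU,$$
with $\bar X_0=X_0^\epsilon$. Its coefficients are Lipschitz. Let $\rho^0$ be its unnormalized filter, viewed as a functional of the observation path. Then
$$\rho^0_t(\varphi)=\nu(\varphi)+\int_0^t\rho^0_s(\bar{\mathcal G}\varphi)\,ds+\int_0^t\rho^0_s(\bar M_j\varphi)\,dY^j_s .\tag{2.3}$$
The averaged filter of [BNP20] is $\pi^0_t=\rho^0_t/\rho^0_t(1)$, evaluated on the true observations. We write $\mathbb Q^0=\rho^0_T(1)\,\mathbb P$ for the law of $\bar Y$.

### 2.2 The Corrected Filters

For a functional $\Lambda$ and an operator $A$, write $\Lambda A$ for $\phi\mapsto\Lambda(A\phi)$. Define an initial layer and two memory operators by
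$$
\begin{gathered}
\iota_t(\phi)=\nu(S_{t/\epsilon^2}\phi),\qquad
(\mathcal B\Lambda)_t(\phi)=\int_0^t\Lambda_s(M_jS_{(t-s)/\epsilon^2}\phi)\,dY^j_s,\\
(\mathcal D\Lambda)_t(\phi)=\int_0^t\Lambda_s(\mathcal G_SS_{(t-s)/\epsilon^2}\phi)\,ds .
\end{gathered}
$$
Start from $\Lambda^{[0]}=0$ and $\eta^{[1]}=0$. For $l\ge1$, let $\rho^{[l]}$ solve, on slow test functions,
$$\rho^{[l]}_t(\varphi)=\nu(\varphi)+\int_0^t\big[\rho^{[l]}_s(\bar{\mathcal G}\varphi)+\eta^{[l]}_s(\mathcal G_S\varphi)\big]ds+\int_0^t\big[\rho^{[l]}_s(\bar M_j\varphi)+\eta^{[l]}_s(M_j\varphi)\big]dY^j_s,\tag{2.4}$$
and set
$$\Lambda^{[l]}=\rho^{[l]}P+\eta^{[l]},\qquad \eta^{[l+1]}=\iota+\mathcal B\Lambda^{[l]}+\mathcal D\Lambda^{[l-1]}.\tag{2.5}$$
The corrected filter is
$$\pi^{[N]}_t(\varphi)=\frac{\rho^{[N]}_t(\varphi)}{\max\{\rho^{[N]}_t(1),\ \rho^0_t(1)/2\}} .$$
In particular $\rho^{[1]}=\rho^0$ and $\pi^{[1]}=\pi^0$.

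To see that this is a system on $\mathbb R^m$, put $M_0=\mathcal G_S$, $\bar M_0=\bar{\mathcal G}$ and $Y^0_t=t$. Unfolding (2.5) expresses $\eta^{[l]}_t(M_j\varphi)$, $0\le j\le d$, as a finite sum of iterated integrals. Their integrands have one of the forms
$$\rho^{[l']}_{s}\big(PM_{j_1}S_{\tau_1}\cdots M_{j_r}S_{\tau_r}M_j\varphi\big)\quad(l'<l),\qquad \nu\big(S_{\tau_0}M_{j_1}S_{\tau_1}\cdots M_{j_r}S_{\tau_r}M_j\varphi\big),$$
where the $\tau$'s are time lags divided by $\epsilon^2$. Both $P$ and $S_\tau$ commute with multiplication by slow functions. So the first form applies a differential operator in $x$ to $\varphi$, and the second is a deterministic distribution on $\mathbb R^m$. As functions of the $\tau$'s, these operators and distributions depend neither on $\epsilon$ nor on the observations. Like $\bar b$ and $\bar a$, they are fixed in advance by the model.

For example, let $K_{ij}(\tau)=PM_iS_\tau M_j$. The second order filter solves
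$$d\rho^{[2]}_t(\varphi)=\sum_{j=0}^d\Big[\rho^{[2]}_t(\bar M_j\varphi)+\nu(S_{t/\epsilon^2}M_j\varphi)+\sum_{i=1}^d\int_0^t\rho^0_s\Big(K_{ij}\big(\tfrac{t-s}{\epsilon^2}\big)\varphi\Big)dY^i_s\Big]dY^j_t .$$
If $\alpha=0$ and $i,j\ge1$, then $K_{ij}(\tau)$ is multiplication by the stationary covariance at lag $\tau$ of $h_i$ and $h_j$ along the frozen fast motion.

### 2.3 Notation and Main Theorems

Let $\langle x\rangle=(1+|x|^2)^{1/2}$. For an integer $k\ge0$ and $\delta\in(0,\frac12]$, let $\mathcal C^k_\delta$ be the space with norm
$$|\phi|_{k,\delta}=\big\|\langle x\rangle^{-1/\delta}\langle z\rangle^{-1/\delta}\phi\big\|_{C_b^{k+\delta}(\mathbb R^m;\,C_b^{2+\delta}(\mathbb R^n))},$$
and put $\mathcal C^{k+}=\bigcup_\delta\mathcal C^k_\delta$. For $\delta'<\delta$, the embedding $\mathcal C^k_\delta\subset\mathcal C^k_{\delta'}$ is compact by the Arzelà–Ascoli theorem. For $k\le3N$, the maps $M_j:\mathcal C^{k+1}_\delta\to\mathcal C^k_\delta$ and $\mathcal G_S:\mathcal C^{k+2}_\delta\to\mathcal C^k_\delta$ are bounded.

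Mollification in $x$ at scale $\lambda\le1$ gives functions $\phi_\lambda$ with
$$|\phi-\phi_\lambda|_{0,\delta}\lesssim\lambda|\phi|_{1,\delta},\qquad|\phi_\lambda|_{k,\delta}+\lambda|\phi_\lambda|_{k+1,\delta}\lesssim|\phi|_{k,\delta}.\tag{2.6}$$
If $\phi\in\mathcal C^k_\delta$, then $\phi_\lambda\to\phi$ in $\mathcal C^k_{\delta'}$ for $\delta'<\delta$. The words "by density" refer to this convergence.

A *functional of order $k$* is a linear map $\Lambda$ from $\mathcal C^{k+}$ to random variables such that, for every $\delta$,
$$\|\Lambda\|_{k,\delta}=\sup_{|\phi|_{k,\delta}\le1}\|\Lambda(\phi)\|_{L^{1/\delta}(\mathbb P)}<\infty .$$
It is *slow* if it is defined on slow functions only. A *process of order $k$* is a family $(\Lambda_t)_{t\le T}$ for which these seminorms are bounded in $t$, and each $\Lambda_t(\phi)$ is adapted and continuous in every $L^p$. By the compact embedding, $t\mapsto\Lambda_t$ is then continuous in every seminorm. Order $k$ implies every larger order. We put
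$$[\![\Lambda]\!]_{k,\delta}=\Big(\int_0^T\|\Lambda_t\|_{k,\delta}^2\,dt\Big)^{1/2}.$$
When $\delta$ is omitted from an inequality, the inequality holds for every $\delta$ on the left, with a suitable $\delta'$ on the right. Neither $\delta'$ nor the constant in $\lesssim$ depends on $\epsilon$ or on the time variables.

**Theorem 2.1.** *Assume $(A_N)$. For $l=1,\dots,N$ there is a unique slow process $\rho^{[l]}$ of order $3l-3$ that satisfies (2.4) for all slow $\varphi\in\mathcal C^{(3l-1)+}$. For $p\ge1$ and $\delta\in(0,1)$,*
$$\sup_{t\le T}\mathbb E_{\mathbb Q}\big|\pi^{\epsilon,x}_t(\varphi)-\pi^{[N]}_t(\varphi)\big|^p\lesssim\epsilon^{Np}\|\varphi\|^p_{C_b^{3N+\delta}},\tag{2.7}$$
$$\mathbb E_{\mathbb Q}\sup_{t\le T}\big|\pi^{\epsilon,x}_t(\varphi)-\pi^{[N]}_t(\varphi)\big|^p\lesssim\epsilon^{Np}\|\varphi\|^p_{C_b^{3N+3}}.\tag{2.8}$$
*There are also a metric $\mathsf d$ for the weak topology and probability measures $\hat\pi^{[N]}_t$, determined by $\pi^{[N]}_t$ and equal to $\pi^0_t$ when $N=1$, such that*
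$$\mathbb E_{\mathbb Q}\sup_{t\le T}\mathsf d\big(\pi^{\epsilon,x}_t,\hat\pi^{[N]}_t\big)\lesssim\epsilon^N .\tag{2.9}$$

The proof is in Sections 6.1 and 6.2.

For the second theorem, fix $t\in(0,T]$. The dual process $v=v^\varphi$ solves the backward Itô equation
$$v_s=\varphi+\int_s^t\bar{\mathcal G}v_r\,dr+\int_s^t\bar M_jv_r\,d\overleftarrow Y^j_r,\qquad 0\le s\le t.\tag{2.10}$$
To a path $(\psi_s)_{s\le t}$ of slow functions associate
$$\Gamma[\psi]=\Big(\big(\nu(S_\tau M_j\psi_0)\big)_{j,\tau},\ \big(\rho^0_s(K_{ij}(\tau)\psi_s)\big)_{i,j,s,\tau}\Big),\qquad 1\le i,j\le d.$$
We regard it as an element of $\mathfrak H=L^2(\mathbb R_+;\mathbb R^d)\oplus L^2([0,t]\times\mathbb R_+;\mathbb R^{d\times d})$, and set
$$\Sigma=\rho^0_t(1)^{-1}\big\|\Gamma[v^\varphi]-\pi^0_t(\varphi)\,\Gamma[v^1]\big\|_{\mathfrak H}.$$

**Theorem 2.2.** *Assume $(A_1)$, and let $\varphi\in C_b^{3+\delta}(\mathbb R^m)$ for some $\delta>0$. Under $\mathbb Q$, the variable $\epsilon^{-1}(\pi^{\epsilon,x}_t(\varphi)-\pi^0_t(\varphi))$ converges in law to $\Sigma\xi$, where $\Sigma$ is taken under $\mathbb Q^0$ and $\xi$ is an independent standard normal variable. For every $p\ge1$,*
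$$\lim_{\epsilon\to0}\epsilon^{-p}\,\mathbb E_{\mathbb Q}\big|\pi^{\epsilon,x}_t(\varphi)-\pi^0_t(\varphi)\big|^p=\mathbb E|\xi|^p\ \mathbb E_{\mathbb Q^0}\Sigma^p .\tag{2.11}$$
*If $\Psi$ is any measurable function of the observation path that does not depend on $\epsilon$, then*
$$\liminf_{\epsilon\to0}\epsilon^{-p}\,\mathbb E_{\mathbb Q}\big|\pi^{\epsilon,x}_t(\varphi)-\pi^0_t(\varphi)-\epsilon\Psi\big|^p\ge\mathbb E|\xi|^p\ \mathbb E_{\mathbb Q^0}\Sigma^p .\tag{2.12}$$

The proof is in Section 6.3.

*Remark 2.3.* The hypotheses of [BNP20] are items 1–3 of $(A_N)$, together with $f,g,\sigma,h\in C_b^{8,4}$, $b\in C_b^{7,4}$ and $\gamma\gamma^*\succ0$. They imply $(A_2)$, so they already give the rate $\epsilon^2$ for $\varphi\in C^7_b$. The case $N=1$ contains the theorem of [BNP20]. It uses three fewer derivatives in $x$ and one fewer in $z$, and it does not need $\gamma\gamma^*\succ0$.

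*Remark 2.4.* Example 6.5 has $\Sigma>0$ almost surely. So the rate of $\pi^0$ itself cannot be improved in general. By (2.12), adding a term $\epsilon\Psi$ does not even lower the constant. This is why our corrections depend on $\epsilon$ through their kernels.

*Remark 2.5.* For $N\ge2$, the functional $\pi^{[N]}_t$ need not be a positive measure, which is the reason for $\hat\pi^{[N]}_t$ in (2.9). The constants depend on $N$ and $T$. We make no claim as $N\to\infty$ or $T\to\infty$.

## 3 Dual Process to the Averaged Filter

The use of a backward SPDE dual to the Zakai equation goes back to Pardoux [Par79], and it underlies [INPY13, BNP20]. We need the dual of the averaged equation only, together with its expansion over short intervals.

Write $v_s=\mathcal U_{s,t}\varphi$ for the solution of (2.10). Put $Y_{s,u}=Y_u-Y_s$, $\mathbb Y^{ij}_{s,u}=\int_s^uY^i_{s,r}\,dY^j_r$, and
$$R_{s,u}=v_s-v_u-Y^j_{s,u}\bar M_jv_u,\qquad \mathcal M_{s,u}=I+(u-s)\bar{\mathcal G}+Y^j_{s,u}\bar M_j+\mathbb Y^{ij}_{s,u}\bar M_i\bar M_j .$$

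We use the following result [GGK15, Theorem 2.1]. Let $k\ge1$ and $q\ge2$. Consider a homogeneous linear second order SPDE on $\mathbb R^m$ that is stochastically parabolic, possibly degenerate. Suppose the coefficients of its $dt$ term lie in $W^{k\vee2,\infty}$ and those of its noise terms in $W^{k+1,\infty}$. Then every initial value $w_0\in W^{k,q}$, possibly random, gives a unique solution, and
$$\mathbb E\sup_{s\le T}\|w_s\|^q_{W^{k,q}}\le C\,\mathbb E\|w_0\|^q_{W^{k,q}}.$$

**Lemma 3.1.** *Let $3\le k\le3N$ and $\delta\in(0,\frac12]$. There are $\delta',\theta>0$ with the following property. If $\varphi$ is slow and $|\varphi|_{k,\delta}\le1$, then $v_s$ is a strongly $\mathcal Y_{s,t}$-measurable element of $\mathcal C^k_{\delta'}$. For $s\le u\le t\le T$ and $\Delta=u-s$, the following bounds hold in every $L^p(\mathbb P)$:*
$$|v_s|_{k,\delta'}\lesssim1,\qquad|v_s-v_u|_{k,\delta'}\lesssim\Delta^\theta,\qquad|R_{s,u}|_{k-1,\delta'}\lesssim\Delta^{1/2+\theta},\tag{3.1}$$
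$$|v_s-\mathcal M_{s,u}v_u|_{k-3,\delta'}\lesssim\Delta^{3/2}.\tag{3.2}$$
*Moreover $\mathcal U_{s,t}\varphi=\mathcal U_{s,u}(\mathcal U_{u,t}\varphi)$.*

*Proof.* Take $\ell=1/\delta+m+1$ and $q>\max(p,4m/\delta)$. Let $\mathcal H^\kappa=\langle x\rangle^\ell H^{\kappa,q}$ be the weighted Bessel potential space, and let $\|\cdot\|_{(\kappa)}$ be the norm of $L^q(\mathbb P;\mathcal H^\kappa)$.

Reverse time in (2.10) and conjugate by $\langle x\rangle^\ell$. The conjugation changes only lower order coefficients, and preserves the required regularity (2.2). Parabolicity holds because $\bar a-\bar\sigma\alpha^*\alpha\bar\sigma^*\succeq0$. The cited theorem and complex interpolation give
$$\|v_s\|_{(\kappa)}\lesssim\|\varphi\|_{\mathcal H^\kappa},\qquad1\le\kappa\le3N+1 .$$
Uniqueness gives the flow property. It also shows that $v$ does not depend on $q$ or $\ell$, since any two of these spaces lie in a common weighted $W^{1,2}$.

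Fix $\kappa=k+3\delta/4$, so that $\|\varphi\|_{\mathcal H^\kappa}\lesssim1$. Write $v_s-v_u=D+D'$, where $D$ is the time integral and $D'$ the stochastic integral. The Burkholder–Davis–Gundy (BDG) inequality in $L^q$ spaces gives
$$\|D\|_{(\kappa-2)}\lesssim\Delta,\qquad\|D'\|_{(\kappa-1)}\lesssim\Delta^{1/2},\qquad\|D+D'\|_{(\kappa)}\lesssim1 .$$
Let $\mathcal J$ be the heat semigroup at time $\Delta$, conjugated by the weight. The decomposition $D+D'=(I-\mathcal J)(D+D')+\mathcal JD+\mathcal JD'$ yields
$$\|v_s-v_u\|_{(\kappa-1)}\lesssim\Delta^{1/2}.$$
The same bound follows for $\|R_{s,u}\|_{(\kappa-1)}$. Since $\int_s^uY^j_{r,u}\,d\overleftarrow Y^i_r=\mathbb Y^{ij}_{s,u}$, we have
$$
\begin{aligned}
R_{s,u}&=D+\int_s^u\bar M_j(v_r-v_u)\,d\overleftarrow Y^j_r,\\
v_s-\mathcal M_{s,u}v_u&=\int_s^u\bar{\mathcal G}(v_r-v_u)\,dr+\int_s^u\bar M_iR_{r,u}\,d\overleftarrow Y^i_r .
\end{aligned}
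$$
Hence $\|R_{s,u}\|_{(\kappa-2)}\lesssim\Delta$, and then $\|v_s-\mathcal M_{s,u}v_u\|_{(\kappa-3)}\lesssim\Delta^{3/2}$. Interpolation gives
$$\|v_s-v_u\|_{(\kappa-\delta/4)}\lesssim\Delta^{\delta/8},\qquad\|R_{s,u}\|_{(\kappa-1-\delta/4)}\lesssim\Delta^{1/2+\delta/8}.$$
Finally, for each integer $l\geq0$, the separable space $\mathcal H^{l+\delta/2}$ embeds in $\mathcal C^l_{\delta'}$ with $\delta'=\min(\delta/4,1/\ell)$. This proves the lemma with $\theta=\delta/8$. ∎

## 4 Representation of Forced Zakai Equations

Given slow processes $F$ and $G=(G^1,\dots,G^d)$, we study
$$e_t(\varphi)=\int_0^t\big[e_s(\bar{\mathcal G}\varphi)+F_s(\varphi)\big]ds+\int_0^t\big[e_s(\bar M_j\varphi)+G^j_s(\varphi)\big]dY^j_s .\tag{4.1}$$
The solution will be a two-sided stochastic integral, in the spirit of [PP87]. Pairing local expansions of forward and backward equations is a familiar device for rough PDEs; see [DFS17].

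We will evaluate functionals at random test functions. Suppose $\Lambda$ has $\mathcal Y_s$-measurable values and $\psi$ is strongly $\mathcal Y_{s,T}$-measurable. If $\psi$ takes finitely many values, independence gives
$$\|\Lambda(\psi)\|_{L^{1/\delta}}\le\|\Lambda\|_{k,\delta}\,\big\||\psi|_{k,\delta}\big\|_{L^{1/\delta}} .\tag{4.2}$$
For general $\psi$ we define $\Lambda(\psi)$ by approximation. The bound (4.2) persists, and $\Lambda(c\psi)=c\Lambda(\psi)$ for $\mathcal Y_{s,T}$-measurable scalars $c$ with all moments.

Put
$$J_{s,u}(\psi)=\int_s^uG^j_r(\psi)\,dY^j_r,\qquad A_{s,u}(\psi)=\int_s^uF_r(\psi)\,dr+J_{s,u}(\psi)+\int_s^uJ_{s,r}(\bar M_j\psi)\,dY^j_r .$$

**Proposition 4.1.** *Let $3\le k\le3N$, and let $F$ and $G$ have orders $k$ and $k-1$.*

*(a) For slow $\varphi\in\mathcal C^{k+}$, the sums $\sum_{[s,u]}A_{s,u}(\mathcal U_{u,t}\varphi)$ over partitions of $[0,t]$ converge in every $L^p$ as the mesh tends to zero. The limit $\mathcal I_t(F,G)(\varphi)$ satisfies*
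$$\sup_{t\le T}\|\mathcal I_t(F,G)\|_k\lesssim[\![F]\!]_k+[\![G]\!]_{k-1}.\tag{4.3}$$
*The error of the sum over $2^l$ equal intervals obeys the same bound with an extra factor $2^{-l\theta}$, where $\theta=\theta(\delta)>0$.*

*(b) Suppose $F$ has order $3N-1$. If a slow process $e$ of order $3N-3$ satisfies (4.1) on $\mathcal C^{(3N-1)+}$, then $e=\mathcal I(F,G)$ on $\mathcal C^{3N+}$.*

*(c) If $k\le3N-3$, then $\mathcal I(F,G)$ is a process of order $k$ and satisfies (4.1) on $\mathcal C^{(3N-1)+}$.*

*Proof.* (a) Let $|\varphi|_{k,\delta}\le1$ and $\omega(s,u)=\int_s^u(\|F_r\|^2_k+\|G_r\|^2_{k-1})\,dr$. The BDG and Minkowski inequalities give
$$\|J_{s,u}\|_{k-1}\lesssim\omega(s,u)^{1/2},\qquad\|A_{s,u}-J_{s,u}\|_k\lesssim(u-s)^{1/2}\omega(s,u)^{1/2}.\tag{4.4}$$
For $s<r<u$ we have $A_{s,u}=A_{s,r}+A_{r,u}+Y^j_{r,u}J_{s,r}\bar M_j$. Therefore $\Xi_{s,u}=A_{s,u}(v_u)$ satisfies
$$\Xi_{s,r}+\Xi_{r,u}-\Xi_{s,u}=J_{s,r}(R_{r,u})+(A_{s,r}-J_{s,r})(v_r-v_u).$$
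On the right, the functionals are $\mathcal Y_r$-measurable and their arguments are $\mathcal Y_{r,t}$-measurable. By (4.2), (4.4) and (3.1),
$$\|\Xi_{s,r}+\Xi_{r,u}-\Xi_{s,u}\|_{L^p}\lesssim\omega(s,u)^{1/2}(u-s)^{1/2+\theta}.\tag{4.5}$$

The sewing lemma [Gub04, FdLP06] says that if such a defect is $O((u-s)^{1+\theta})$ in a Banach space, then the Riemann sums converge. It also says that their limit over $[s,u]$ is $\Xi_{s,u}+O((u-s)^{1+\theta})$. It applies in $L^p$, because $\omega(s,u)\le C_{F,G}(u-s)$.

To obtain a bound free of $C_{F,G}$, compare the dyadic sums of levels $l$ and $l+1$. By (4.5) and the Cauchy–Schwarz inequality, they differ by at most a constant times
$$2^{-l(1/2+\theta)}\sum_{[s,u]}\omega(s,u)^{1/2}\le2^{-l\theta}\omega(0,t)^{1/2}.$$
Also $\|\Xi_{0,t}\|_{L^p}\lesssim\omega(0,t)^{1/2}$. Summing over $l$ proves (a).

(b) Let $\psi\in\mathcal C^{3N+}$ be slow. Apply (4.1) on $[s,u]$ to $\psi$, and then on $[s,r]$ to $\bar M_j\psi$. This gives
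$$e_u(\psi)=e_s(\mathcal M_{s,u}\psi)+A_{s,u}(\psi)+E_{s,u}(\psi),\tag{4.6}$$
where
$$
\begin{aligned}
E_{s,u}(\psi)={}&\int_s^u(e_r-e_s)(\bar{\mathcal G}\psi)\,dr+\int_s^u\!\!\int_s^r(e_{r'}-e_s)(\bar M_i\bar M_j\psi)\,dY^i_{r'}\,dY^j_r\\
&+\int_s^u\!\!\int_s^r(e_{r'}\bar{\mathcal G}+F_{r'})(\bar M_j\psi)\,dr'\,dY^j_r .
\end{aligned}
$$
Since $e$ is uniformly continuous in its seminorms, $\|E_{s,u}\|_{3N}=o(u-s)$ uniformly in $s$. Substitute $\psi=v_u$ and use (4.2) and (3.2). We obtain
$$e_u(v_u)-e_s(v_s)=A_{s,u}(v_u)+o(u-s)\quad\text{in }L^p .$$
Summing over a partition of $[0,t]$ proves (b).

(c) Put $e=\mathcal I(F,G)$, which is adapted, and let $\psi\in\mathcal C^{3N+}$ be slow. Split the Riemann sums for $e_u(\psi)$ at $s$. The flow property and the sewing estimate give
$$e_u(\psi)=e_s(\mathcal U_{s,u}\psi)+A_{s,u}(\psi)+O((u-s)^{1+\theta}).$$
By (3.2), (4.3) and $k\le3N-3$, identity (4.6) holds with a remainder that is $o(u-s)$. In particular $e(\psi)$ is continuous in $L^p$. By density, $e$ is a process of order $k$.

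Now sum (4.6) over a partition of $[0,t]$. The terms $\mathbb Y^{ij}_{s,u}e_s(\bar M_i\bar M_j\psi)$ and $\int_s^uJ_{s,r}(\bar M_j\psi)\,dY^j_r$ are martingale differences of size $O(u-s)$ in $L^2$, so their sums tend to zero. The remaining terms converge to the right side of (4.1). Density extends the identity to $\mathcal C^{(3N-1)+}$. ∎

## 5 Preliminary Estimates

### 5.1 Estimates with the Fast Semigroup

Let $p_\tau(z,z';x)$ and $p_\infty(z';x)$ be the transition and invariant densities of the frozen fast motion. We use [PV03, Proposition 3], also stated in [RSX19, Lemma 3.3]. Under our assumptions, for all $\beta,\ell>0$ there are $C,\ell'$ such that, for all $x$ and $\tau\ge1$,
$$p_\infty(z';x)\le C\langle z'\rangle^{-\ell},\qquad|p_\tau(z,z';x)-p_\infty(z';x)|\le C(1+\tau)^{-\beta}\langle z\rangle^{\ell'}\langle z'\rangle^{-\ell}.\tag{5.1}$$
Derivatives in $x$ are also studied in [PV03, INPY13]. We prove the operator bounds in the form we need.

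**Lemma 5.1.** *The regularity (2.2) holds. For $0\le k\le3N$, $\delta\in(0,\frac12]$ and $\beta>0$, there is $\delta'$ such that*
$$|P\phi|_{k,\delta'}+\sup_{\tau\ge0}\,(1+\tau)^\beta|S_\tau\phi|_{k,\delta'}\lesssim|\phi|_{k,\delta},$$
*and $\tau\mapsto S_\tau\phi$ is continuous in $\mathcal C^k_{\delta'}$.*

*Proof.* Let $E^\ell=\langle z\rangle^\ell C_b^{2+\delta}(\mathbb R^n)$. Call a Banach space valued function of $x$ *regular* if its derivatives up to order $3N+1$ are bounded and Lipschitz.

*Short times.* Conjugation by $\langle z\rangle^\ell$ changes only lower order coefficients of $\mathcal G_F$. By Schauder theory [LSU68, Chapter IV], the map $w\mapsto(\partial_\tau w-\mathcal G_F(x)w,\ w(0))$ is an isomorphism
$$\langle z\rangle^\ell C_b^{1+\delta/2,\,2+\delta}([0,1]\times\mathbb R^n)\longrightarrow\langle z\rangle^\ell C_b^{\delta/2,\,\delta}([0,1]\times\mathbb R^n)\times E^\ell,$$
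with inverse bounded uniformly in $x$. This map is regular in $x$ by $(A_N)$, and hence so is its inverse. Thus $x\mapsto T^x_\tau\in\mathcal L(E^\ell)$ is regular, uniformly in $\tau\le1$, for every $\ell$.

*Long times.* Combining (5.1) with the interior Schauder estimate on $[\tau-1,\tau]$ for $\tau\geq2$, we find for all $\ell,\beta$ an $\ell'$ with
$$\sup_x\|T^x_\tau-P\|_{E^\ell\to E^{\ell'}}\lesssim(1+\tau)^{-\beta}.\tag{5.2}$$
Let $L=T^x_1$. An $x$-derivative of $L^l$ of order between $1$ and $3N+1$ is a linear combination, with coefficients independent of $l$, of sums
$$\sum_{l_0+\dots+l_r=l-r}L^{l_0}L_1L^{l_1}\cdots L_rL^{l_r},\qquad1\le r\le3N+1,\tag{5.3}$$
where each $L_i$ is a derivative of $L$ of positive order. Since $L1=1$, every $L_i$ annihilates constants. So $L^{l_i}$ may be replaced by $L^{l_i}-P$ for $i\ge1$.

Split $L^{l_0}=(L^{l_0}-P)+P$ and apply (5.2) to each factor, increasing the weight each time. For $\beta>1$, the first part is $O(l^{-\beta})$, because some $l_i$ is at least $(l-r)/(r+1)$. The second part is a partial sum of an absolutely convergent series with tail $O(l^{1-\beta})$. Hence the derivatives of $L^l$ converge uniformly in $x$, at any prescribed polynomial rate if the target weight is large enough. Their limits must be the derivatives of $P$.

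The difference of (5.3) at two points $x,x'$ is a finite combination of sums of the same type, in which one factor is $L_i(x)-L_i(x')$ or $L(x)-L(x')$. That factor annihilates constants and has norm $O(|x-x'|)$. So the derivatives of $L^l$ are Lipschitz uniformly in $l$, and $P$ is regular. This gives (2.2) and the bound on $P\phi$.

The bound on $S_\tau\phi$ follows from $T^x_{l+s}-P=T^x_s(L^l-P)$ for $s\in[0,1]$. Continuity in $\tau$ follows from pointwise continuity and the compact embedding, after decreasing $\delta'$. ∎

### 5.2 Estimates on the Unnormalized Filters

**Lemma 5.2.** *The variables $\sup_t\rho^\epsilon_t(1)^{\pm1}$ and $\sup_t\rho^0_t(1)^{\pm1}$ are bounded in every $L^p(\mathbb P)$, uniformly in $\epsilon$. Both $\rho^\epsilon$ and $\rho^0$ are processes of order $0$, and $[\![\rho^\epsilon]\!]_0\lesssim1$.*

*Proof.* By (2.1) and (2.3), the total masses are stochastic exponentials with integrands bounded by $\|h\|_\infty$. This gives the first claim.

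Let $w=\langle x\rangle^\ell\langle z\rangle^\ell$ and $\pi_t^\epsilon=\rho_t^\epsilon/\rho_t^\epsilon(1)$. The Cauchy–Schwarz and Jensen inequalities give
$$\mathbb E\,\rho^\epsilon_t(w)^p=\mathbb E_{\mathbb Q}\big[\rho^\epsilon_t(1)^{p-1}\pi^\epsilon_t(w)^p\big]\lesssim1+\mathbb E_{\mathbb Q}\,w(X^\epsilon_t,Z^\epsilon_t)^{2p}.$$
For fixed $\epsilon$ this is bounded on $[0,T]$. Continuity follows from (2.1) and density. The same argument applies to $\rho^0$.

The moments of $X^\epsilon$ are bounded uniformly in $\epsilon$. Recurrence gives $\mathcal G_F\langle z\rangle^{\ell+2}\le C_\ell-\langle z\rangle^\ell$ for every $\ell$. By Itô's formula,
$$\int_0^T\mathbb E_{\mathbb Q}\langle Z^\epsilon_t\rangle^\ell dt\le C_\ell T+\epsilon^2\nu(\langle z\rangle^{\ell+2}).$$
This proves $[\![\rho^\epsilon]\!]_0\lesssim1$. ∎

### 5.3 Estimates for the Memory Terms

**Lemma 5.3.** *Let $\Lambda$ be a process of order $k$. Then $\iota$, $\mathcal B\Lambda$ and $\mathcal D\Lambda$ are processes of orders $0$, $k+1$ and $k+2$ respectively, provided the order in question is at most $3N$. They satisfy*
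$$[\![\iota]\!]_0\lesssim\epsilon,\qquad[\![\mathcal B\Lambda]\!]_{k+1}\lesssim\epsilon[\![\Lambda]\!]_k,\qquad[\![\mathcal D\Lambda]\!]_{k+2}\lesssim\epsilon^2[\![\Lambda]\!]_k .$$

*Proof.* Put $c_\epsilon(t)=(1+t/\epsilon^2)^{-2}$. Lemma 5.1 gives $\|\iota_t\|_0\lesssim c_\epsilon(t)$. With the BDG and Minkowski inequalities it also gives
$$\|(\mathcal B\Lambda)_t\|^2_{k+1}\lesssim\int_0^tc_\epsilon(t-s)^2\|\Lambda_s\|^2_k\,ds,\qquad\|(\mathcal D\Lambda)_t\|_{k+2}\lesssim\int_0^tc_\epsilon(t-s)\|\Lambda_s\|_k\,ds .$$
Both $c_\epsilon$ and $c_\epsilon^2$ have integral at most $\epsilon^2$, so the bounds follow from Young's convolution inequality. Continuity in $t$ follows by dominated convergence. ∎

## 6 Main Analysis

### 6.1 Estimates of the Unnormalized Error

Let $\eta=\rho^\epsilon(I-P)$, so that $\rho^\epsilon=\rho^{\epsilon,x}P+\eta$. Fix $t$ and $\phi\in\mathcal C^{2+}$, and apply (2.1) to $\phi_s=S_{(t-s)/\epsilon^2}\phi$. This is allowed by Lemma 5.1. Since $(\partial_s+\epsilon^{-2}\mathcal G_F)\phi_s=0$ and $S_0=I-P$, we get
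$$\eta=\iota+\mathcal B\rho^\epsilon+\mathcal D\rho^\epsilon\quad\text{on }\mathcal C^{2+}.\tag{6.1}$$

Next apply (2.1) to slow functions and subtract (2.3). The process $\rho^{\epsilon,x}-\rho^0$ has order $0$ and solves (4.1) with $F=\eta\mathcal G_S$ and $G^j=\eta M_j$. Proposition 4.1(b), used with $N=1$, gives
$$\rho^{\epsilon,x}-\rho^0=\mathcal I(\eta\mathcal G_S,\eta M)\quad\text{on slow functions in }\mathcal C^{3+}.\tag{6.2}$$

**Lemma 6.1.** *The existence and uniqueness statement of Theorem 2.1 holds. For $1\le l\le N$,*
$$[\![\eta-\eta^{[l]}]\!]_{3l-2}\lesssim\epsilon^l,\qquad\sup_{t\le T}\|\rho^{\epsilon,x}_t-\rho^{[l]}_t\|_{3l}\lesssim\epsilon^l,\qquad[\![\rho^\epsilon-\Lambda^{[l]}]\!]_{3l}\lesssim\epsilon^l .\tag{6.3}$$

*Proof. Construction.* For $l=1$ take $\rho^{[1]}=\rho^0$. Let $l\ge2$, and suppose $\Lambda^{[l']}$ has order $3l'-3$ for $1\le l'<l$. By Lemma 5.3, $\eta^{[l]}$ has order $3l-5$. Proposition 4.1(c), with $l$ in place of $N$, shows that
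$$\rho^{[l]}=\rho^0+\mathcal I(\eta^{[l]}\mathcal G_S,\eta^{[l]}M)\tag{6.4}$$
has order $3l-3$ and solves (2.4). Then $\Lambda^{[l]}$ has order $3l-3$ as well. For every $l\geq1$, uniqueness follows from Proposition 4.1(b), applied to the difference of two solutions.

*The first bound in (6.3) implies the other two.* Subtract (6.4) from (6.2) and use (4.3). This gives
$$\sup_t\|\rho^{\epsilon,x}_t-\rho^{[l]}_t\|_{3l}\lesssim[\![(\eta-\eta^{[l]})\mathcal G_S]\!]_{3l}+[\![(\eta-\eta^{[l]})M]\!]_{3l-1}\lesssim[\![\eta-\eta^{[l]}]\!]_{3l-2}.$$
The third bound follows from $\rho^\epsilon-\Lambda^{[l]}=(\rho^{\epsilon,x}-\rho^{[l]})P+(\eta-\eta^{[l]})$. It also holds for $l=0$, by Lemma 5.2.

*The first bound for $l=1$.* Given $\phi\in\mathcal C^{1+}$, write $\phi=(\phi-\phi_\lambda)+\phi_\lambda$ with $\lambda=\epsilon$, and apply (6.1) to $\phi_\lambda$. By (2.6) and Lemmas 5.2 and 5.3,
$$[\![\eta]\!]_1\lesssim\epsilon[\![\eta]\!]_0+[\![\iota]\!]_0+[\![\mathcal B\rho^\epsilon]\!]_1+\epsilon^{-1}[\![\mathcal D\rho^\epsilon]\!]_2\lesssim\epsilon .$$

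*The first bound for $l\ge2$.* By (6.1) and (2.5),
$$\eta-\eta^{[l]}=\mathcal B(\rho^\epsilon-\Lambda^{[l-1]})+\mathcal D(\rho^\epsilon-\Lambda^{[l-2]}).$$
By induction and Lemma 5.3, the first term is $O(\epsilon\cdot\epsilon^{l-1})$ in $[\![\cdot]\!]_{3l-2}$. The second is $O(\epsilon^2\cdot\epsilon^{l-2})$ in $[\![\cdot]\!]_{3l-4}$. ∎

*Remark 6.2.* A short memory suffices. Fix $\kappa\in(0,2)$, and multiply $S_\tau$ in the definitions of $\iota,\mathcal B,\mathcal D$ by a continuous cutoff with values in $[0,1]$, equal to $1$ for $\tau\le\epsilon^{-\kappa}/2$ and to $0$ for $\tau\ge\epsilon^{-\kappa}$. Lemma 5.3 is unchanged. By Lemma 5.1, (6.1) acquires an error smaller than any power of $\epsilon$ in $[\![\cdot]\!]_2$. So (6.3) remains true with every time lag restricted to $[0,\epsilon^{2-\kappa}]$.

### 6.2 Estimates of the Filter Error

*Proof of Theorem 2.1.* Let $e=\rho^{\epsilon,x}-\rho^{[N]}$. Lemma 6.1 gives
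$$\sup_t\|e_t(\varphi)\|_{L^p}\lesssim\epsilon^N\|\varphi\|_{C_b^{3N+\delta}}.$$
The process $e$ solves (4.1) with $F=(\eta-\eta^{[N]})\mathcal G_S$ and $G^j=(\eta-\eta^{[N]})M_j$. If $\varphi\in C_b^{3N+3}$, then $\bar{\mathcal G}\varphi$ and $\bar M_j\varphi$ lie in $C_b^{3N+1/2}$, by (2.2). The BDG inequality and (6.3) therefore give
$$\Big\|\sup_t|e_t(\varphi)|\Big\|_{L^p}\lesssim\epsilon^N\|\varphi\|_{C_b^{3N+3}} .\tag{6.5}$$

Let $\mathfrak n_t\ge\rho^0_t(1)/2$ be the denominator of $\pi^{[N]}_t$. Then
$$\pi^{\epsilon,x}_t(\varphi)-\pi^{[N]}_t(\varphi)=\frac{e_t(\varphi)+\pi^{\epsilon,x}_t(\varphi)\,(\mathfrak n_t-\rho^\epsilon_t(1))}{\mathfrak n_t},$$
and
$$|\mathfrak n_t-\rho^\epsilon_t(1)|\le|e_t(1)|+\big(\tfrac12\rho^0_t(1)-\rho^\epsilon_t(1)\big)^+\le|e_t(1)|+\rho^0_t(1)\Big(\frac{2|\rho^\epsilon_t(1)-\rho^0_t(1)|}{\rho^0_t(1)}\Big)^N .$$
The supremum over $t$ of the last term is $O(\epsilon^N)$ in every $L^p$, by Lemma 5.2 and the case $N=1$ of (6.5). Hölder's inequality now gives (2.7) and (2.8) under $\mathbb P$, for every $p$. They transfer to $\mathbb Q$ because the density $\rho^\epsilon_T(1)$ is bounded in $L^2(\mathbb P)$.

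For (2.9), choose $\varphi_1,\varphi_2,\ldots\in C_c^\infty$ in the unit ball of $C_b^{3N+3}$, with span dense in $C_0(\mathbb R^m)$. Put
$$\mathsf d(\mu,\mu')=\sum_l2^{-l}|\mu(\varphi_l)-\mu'(\varphi_l)| .$$
This metrizes weak convergence of probability measures. By (2.8), $\mathbb E_{\mathbb Q}\sup_t\mathsf d(\pi^{\epsilon,x}_t,\pi^{[N]}_t)\lesssim\epsilon^N$, which settles $N=1$.

For $N\ge2$, fix a weakly dense sequence of probability measures. Let $\hat\pi^{[N]}_t$ be its first member whose $\mathsf d$-distance to $\pi^{[N]}_t$ is within $\epsilon^N$ of the infimum over the sequence. Then
$$\mathsf d(\pi^{\epsilon,x}_t,\hat\pi^{[N]}_t)\le2\,\mathsf d(\pi^{\epsilon,x}_t,\pi^{[N]}_t)+\epsilon^N ,$$
and (2.9) follows. ∎

### 6.3 Fluctuations of the Filter Error

In this subsection only $(A_1)$ is assumed. For $\phi\in\mathcal C^{3+}$ put $k^\phi_i(r,\tau)=\rho^0_r(PM_iS_\tau\phi)$.

**Lemma 6.3.** *Let $\phi,\phi'\in\mathcal C^{3+}$ and $0\le s<u\le T$. Let $H$ be a continuous process that does not depend on $\epsilon$. Then, in probability, $\epsilon^{-1}\int_s^uH_r\eta_r(\phi)\,dr\to0$ and*
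$$
\epsilon^{-2}\int_s^uH_r\eta_r(\phi)\eta_r(\phi')\,dr\to\mathbf 1_{\{s=0\}}H_0\int_0^\infty\nu(S_\tau\phi)\nu(S_\tau\phi')\,d\tau+\int_s^uH_r\int_0^\infty k^\phi_i(r,\tau)k^{\phi'}_i(r,\tau)\,d\tau\,dr .
$$

*Proof.* By (6.3), $\epsilon^{-1}\eta(\phi)$ is bounded in $L^2(dr\otimes\mathbb P)$. Polarization and uniform approximation of $H$ by step functions reduce the claim to $\phi=\phi'$ and $H=1$.

We know that $[\![\rho^\epsilon-\rho^0P]\!]_0\lesssim1$ and $[\![\rho^\epsilon-\rho^0P]\!]_3\lesssim\epsilon$. By (2.6) with $\lambda=\epsilon^{1/2}$, it follows that $[\![\rho^\epsilon-\rho^0P]\!]_2\lesssim\epsilon^{1/2}$. So (6.1) and Lemma 5.3 give, in $L^2(dr\otimes\mathbb P)$,
$$\epsilon^{-1}\eta_r(\phi)=\epsilon^{-1}\nu(S_{r/\epsilon^2}\phi)+\epsilon^{-1}\int_0^rk^\phi_i\big(r',\tfrac{r-r'}{\epsilon^2}\big)\,dY^i_{r'}+O(\epsilon^{1/2}).\tag{6.6}$$
Replace $S_\tau$ by $\mathbf 1_{\{\tau\le L\}}S_\tau$ on the right. By Lemma 5.1, the resulting error tends to zero as $L\to\infty$, uniformly in $\epsilon$.

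Fix $L$ and put $\Delta=L\epsilon^2$. The first term of (6.6) is now supported in $[0,\Delta]$. Its integral is $O(\epsilon)$, and the integral of its square is $\int_0^L\nu(S_\tau\phi)^2d\tau$.

The second term is negligible on $[0,\Delta]$. For $r>\Delta$, the continuity of $\rho^0$ in its seminorms allows us to replace it, with an error $o(1)$ in $L^2$, by
$$\zeta_r=\epsilon^{-1}\int_{r-\Delta}^rk^\phi_i\big(r-\Delta,\tfrac{r-r'}{\epsilon^2}\big)\,dY^i_{r'} .$$
Given $\mathcal Y_{r-\Delta}$, this variable is centered Gaussian with variance $\Theta_r=\int_0^L|k^\phi(r-\Delta,\tau)|^2d\tau$. Hence each of the processes $\zeta_r$ and $\zeta_r^2-\Theta_r$ is bounded in $L^2$, and its values at times more than $\Delta$ apart are orthogonal. Their time integrals are therefore $O(\Delta^{1/2})$ in $L^2$. Let $\epsilon\to0$ and then $L\to\infty$. ∎

We say that random vectors $\mathcal N^\epsilon$ converge *stably* to $N(0,\Theta)$ if $e^{\mathrm i\lambda\cdot\mathcal N^\epsilon}\to e^{-\lambda^*\Theta\lambda/2}$ weakly in $L^2(\mathbb P)$ for every $\lambda$. In that case $(c,\mathcal N^\epsilon)$ converges in law to $(c,\Theta^{1/2}\xi)$ for every fixed random vector $c$, where $\xi$ is an independent standard Gaussian vector. The next lemma is a form of Rootzén's theorem [Roo80]. We include a proof because our limiting brackets may jump at time zero.

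**Lemma 6.4.** *Let $\mathcal N^\epsilon_r=\int_0^r\chi^\epsilon_s\,dY_s$ be vector valued. Suppose that $\langle\mathcal N^\epsilon\rangle_T\to\Theta$ and, for each $r$, $\int_0^r\chi^\epsilon_s\,ds\to0$, both in probability. Then $\mathcal N^\epsilon_T$ converges stably to $N(0,\Theta)$.*

*Proof.* It suffices to treat the scalar case with $\lambda=1$. The convergence of $\int_0^r\chi^\epsilon$ is uniform in $r$, because $|\int_r^{r'}\chi^\epsilon|^2\le|r-r'|\langle\mathcal N^\epsilon\rangle_T$. Stop $\mathcal N^\epsilon$ when its bracket reaches a level $L$, keeping the same notation. Then $\mathcal E^\epsilon=\exp(\mathrm i\mathcal N^\epsilon_T+\frac12\langle\mathcal N^\epsilon\rangle_T)$ is uniformly bounded.

For a deterministic step function $y$, let $\mathcal E^y=\exp(\mathrm i\int_0^T y\cdot dY+\frac12\int_0^T|y|^2ds)$. The exponential martingale of $\mathrm i(\mathcal N^\epsilon+\int y\cdot dY)$ gives
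$$\mathbb E\Big[\mathcal E^\epsilon\,\mathcal E^y\exp\Big(\int_0^Ty\cdot\chi^\epsilon ds\Big)\Big]=1 .$$
The last factor is bounded and tends to $1$ in probability. So $\mathbb E[\mathcal E^\epsilon\mathcal E^y]\to1=\mathbb E\,\mathcal E^y$. The variables $\mathcal E^y$ are total in $L^2(\mathbb P)$, and hence $\mathcal E^\epsilon\to1$ weakly. It follows that $e^{\mathrm i\mathcal N^\epsilon_T}\to e^{-(\Theta\wedge L)/2}$ weakly. Let $L\to\infty$. ∎

*Proof of Theorem 2.2.* Put $w^\epsilon(\varphi)=\epsilon^{-1}(\rho^{\epsilon,x}_t-\rho^0_t)(\varphi)$. We first show that
$$w^\epsilon(\varphi)\to N\big(0,\|\Gamma[v^\varphi]\|^2_{\mathfrak H}\big)\quad\text{stably}.\tag{6.7}$$

*Reduction to a finite sum.* Let $A$ be built from $F=\eta\mathcal G_S$ and $G^j=\eta M_j$, and recall that $[\![\eta]\!]_1\lesssim\epsilon$. By (6.2) and Proposition 4.1(a), $w^\epsilon(\varphi)$ differs from the level $l$ dyadic sum $\epsilon^{-1}\sum_{[s,u]}A_{s,u}(v_u)$ by $O(2^{-l\theta})$ in $L^2$, uniformly in $\epsilon$.

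Fix $l$. Approximate each $v_u$ by a $\mathcal Y_{u,t}$-measurable $\tilde v_u$ that takes finitely many values in $C_c^\infty$. This is possible because $C_c^\infty$ is dense in the spaces $\mathcal H^\kappa$ of Lemma 3.1. By (4.2) and (4.4), the change in the sum can be made arbitrarily small, uniformly in $\epsilon$.

*The limit of the finite sum.* For $\psi\in C^\infty_c$, integration by parts gives
$$
\begin{aligned}
A_{s,u}(\psi)={}&\int_s^u\eta_r(\mathcal G_S\psi-M_j\bar M_j\psi)\,dr+\int_s^u\eta_r(M_j\psi)\,dY^j_r\\
&+Y^i_u\int_s^u\eta_r(M_j\bar M_i\psi)\,dY^j_r-\int_s^uY^i_r\,\eta_r(M_j\bar M_i\psi)\,dY^j_r .
\end{aligned}
$$
All arguments of $\eta$ here lie in $\mathcal C^{3+}$, by $(A_1)$ and (2.2). After division by $\epsilon$, the time integral tends to zero by Lemma 6.3. The rest of the dyadic sum is a linear combination, with random coefficients that do not depend on $\epsilon$, of finitely many integrals
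$$\epsilon^{-1}\int_s^uH_r\,\eta_r(M_j\psi')\,dY^j_r,\qquad H\in\{1,Y^1,\dots,Y^d\},$$
with deterministic $\psi'$. By Lemma 6.3 these satisfy the hypotheses of Lemma 6.4. Their limiting bracket is the Gram matrix in $\mathfrak H$ of the vectors $\Gamma[\mathbf 1_{[s,u)}H\psi']$. The dyadic sum therefore converges stably to $N(0,\|\Gamma[\tilde\psi]\|_{\mathfrak H}^2)$, where
$$\tilde\psi_r=\tilde v_u+Y^i_{r,u}\bar M_i\tilde v_u,\qquad r\in[s,u).$$

*Removing the approximation.* The function $\tilde\psi_r$ is $\mathcal Y_{r,t}$-measurable. By (3.1), it tends to $v_r$ in $L^p(\mathbb P;\mathcal C^2_{\delta'})$, uniformly in $r$, as $\tilde v_u\to v_u$ and then $l\to\infty$. The functionals $\nu S_\tau M_j$ and $\rho^0_rK_{ij}(\tau)$ have order $2$, with seminorms $O((1+\tau)^{-2})$. So (4.2) gives $\Gamma[\tilde\psi]\to\Gamma[v^\varphi]$ in $L^2(\mathbb P;\mathfrak H)$. This proves (6.7).

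*Normalization.* Both $w^\epsilon(\varphi)$ and $\Gamma[v^\varphi]$ are linear in $\varphi$, so (6.7) gives joint stable convergence of $(w^\epsilon(\varphi),w^\epsilon(1))$. We have
$$\epsilon^{-1}\big(\pi^{\epsilon,x}_t(\varphi)-\pi^0_t(\varphi)\big)=\frac{w^\epsilon(\varphi)-\pi^0_t(\varphi)\,w^\epsilon(1)}{\rho^\epsilon_t(1)},$$
and $\rho^\epsilon_t(1)\to\rho^0_t(1)$ in probability. Hence the left side converges stably to $N(0,\Sigma^2)$. The densities $\rho^\epsilon_T(1)$ converge to $\rho^0_T(1)$ in $L^1(\mathbb P)$. This gives the stated convergence in law under $\mathbb Q$, jointly with any fixed $\Psi$.

The bound (2.7) with $N=1$ supplies uniform integrability, and (2.11) follows. By Fatou's lemma, the left side of (2.12) is at least the $p$-th absolute moment of $\Sigma\xi-\Psi$. For fixed $\Sigma$, the function $c\mapsto\mathbb E|\Sigma\xi-c|^p$ is even and convex, so it is minimal at $c=0$. This proves (2.12). ∎

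**Example 6.5.** The second component of $\Gamma[v^\varphi]-\pi^0_t(\varphi)\Gamma[v^1]$ is continuous in probability in $(s,\tau)$. Letting $(s,\tau)\to(t,0)$ shows that $\Sigma>0$ almost surely on the event that
$$\pi^0_t(K_{ij}(0)\varphi)\ne\pi^0_t(\varphi)\,\pi^0_t(K_{ij}(0)1)\quad\text{for some }i,j\ge1.\tag{6.8}$$

Take all dimensions equal to one, $|\alpha|<1$, and
$$b=0,\qquad\sigma=g=1,\qquad f=-\tanh z,\qquad h=(2+\tanh x)\tanh z .$$
For any $\nu$ with all moments, every $(A_N)$ holds. The invariant density is $\frac12\cosh^{-2}z$. Thus $\bar h=0$, and $K_{11}(0)$ is multiplication by the strictly increasing function $\frac13(2+\tanh x)^2$. The measure $\pi^0_t$ is the law of $X_0^\epsilon$ convolved with $N(\alpha Y_t,(1-\alpha^2)t)$, so it is not a point mass.

Two bounded strictly increasing functions have positive covariance under such a measure. So (6.8) holds almost surely for every strictly increasing $\varphi\in C_b^\infty$. For these test functions the error of $\pi^0$ is exactly of order $\epsilon$, while that of $\pi^{[N]}$ is $O(\epsilon^N)$ for every $N$.
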